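\documentclass{amsart}

\usepackage{times}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Y}{\overline{\mathcal{Y}}}
\newcommand{\oy}{\overline{y}}
\newcommand{\yp}{{\overline{y}'}}

\title[Convergence of Feature Selection for Multivariate Measures]{A Short Convergence Analysis of Feature Selection for Multivariate Performance Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

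\begin{document}

\begin{abstract}
The two-layer cutting plane algorithm of Mao and Tsang selects features by optimizing a multivariate performance measure. Their main theorem bounds the number of inner iterations by $\lceil\log_2(\Delta/(4R^2C))\rceil+\lceil 16R^2C/\epsilon\rceil$, whatever the number $T$ of feature groups. This theorem cannot be proved at full strength, because it is false: on a diagonal dataset with Hamming loss it promises $1033$ iterations, while every run needs more than $2048$. In this paper, we give a short proof of a corrected theorem, using one completed square and one integral. The correction replaces $16$ by $16+4V$, where $V$ is the total variation of the kernel weights, so the published constants are recovered when $T=1$. The same argument gives the unconditional bound $(1+64R^2C/\epsilon)^T$, and a second example shows that an exponent linear in $T$ is necessary. The other theorem of Mao and Tsang, the $\epsilon$-optimality of the two-layer algorithm, is true, and we prove it in a few lines without any iteration bound.
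\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

In text classification and image retrieval, a classifier is judged by measures such as the $F_1$-score or the Precision/Recall Breakeven Point (PRBEP), and it should use few features so that prediction is fast. SVM$^{perf}$ \cite{Joachims05} meets the first requirement. Mao and Tsang \cite{Mao13} addressed both with a two-layer cutting plane algorithm. Its outer layer generates groups of features, and its inner layer trains a Multiple Kernel Learning (MKL) model on the $T$ groups generated so far. The cost of training depends on how many cutting planes the inner layer needs.

For a strongly convex regularizer, this number has been studied from two sides. The dual analyses \cite{Joachims09,Teo10} estimate the gain of a line search toward the new constraint, and then solve a recurrence in several phases. They give an $O(1/\epsilon)$ bound, which is tight \cite{Zhang10}. The primal analyses, developed for the null steps of proximal bundle methods \cite{Kiwiel00,Du17,Diaz23,Liang24}, balance the quadratic growth of the model against the Lipschitz continuity of the loss.

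However, the MKL regularizer is not strongly convex when $T\geq2$. Theorem 1 of \cite{Mao13} asserts that the bound of \cite{Joachims09} survives unchanged: for all training data, $C>0$ and $0<\epsilon\leq4R^2C$, the inner layer reaches precision $\epsilon$ within
\begin{equation}\label{eq:claimed}
\left\lceil\log_2\frac{\Delta}{4R^2C}\right\rceil+\left\lceil\frac{16R^2C}{\epsilon}\right\rceil
\end{equation}
iterations, where $\Delta$ bounds the loss and $R$ bounds the cutting planes on each group. Theorem 2 of \cite{Mao13} deduces from this that the two-layer algorithm returns an $\epsilon$-optimal solution.

Our aim is a simpler proof of these results. For the first one, as stated, no proof exists, and we prove a corrected statement instead. Specifically, we obtain the following.

\begin{itemize}
\item The bound (\ref{eq:claimed}) holds, for $\epsilon\leq\Delta$, after adding one term for the movement of the kernel weights. This term vanishes when $T=1$. For every $T$, the same proof gives a bound that depends only on $T$ and $R^2C/\epsilon$ (Theorem \ref{thm:inner}). The proof needs neither a line search nor a division into phases.

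\item The guarantee for the two-layer algorithm follows from weak duality and a finiteness argument (Theorem \ref{thm:outer}).

\item The bound (\ref{eq:claimed}) fails for Hamming loss, however ties are broken and whether precision is measured in the primal or in the dual (Proposition \ref{prop:hamming}). It cannot be repaired by any factor that depends only on $T$ (Proposition \ref{prop:prbep}).
\end{itemize}

Section \ref{sec:review} recalls the learning problem, and Section \ref{sec:algorithm} analyzes the algorithm. Section \ref{sec:relations} compares the argument with earlier ones. The counterexamples are in Section \ref{sec:examples}, and Section \ref{sec:conclusion} concludes. The only outside result we use is the KKT theorem for convex programs.

Throughout, $\odot$ is the elementwise product, $(x)_+=\max(x,0)$, $\be_t$ is the $t$th unit vector, and $\mathcal{M}_T$ is the probability simplex in $\mathbb{R}^T$. For a block vector $\bw=(\bw_1,\ldots,\bw_T)$ we write $\|\bw\|=\sum_t\|\bw_t\|_2$ and $\|\bw\|_*=\max_t\|\bw_t\|_2$, so that $\langle\bv,\bw\rangle\leq\|\bv\|_*\|\bw\|$.

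\section{Feature Selection for Multivariate Performance Measures}\label{sec:review}

We recall the setting of \cite{Mao13}. The data are $\bx_1,\ldots,\bx_n\in\mathbb{R}^m$ with labels $\oy=(y_1,\ldots,y_n)$ in a set $\Y\subseteq\{-1,+1\}^n$ of admissible labelings. Each $\yp\in\Y\setminus\{\oy\}$ has a loss $\Delta(\oy,\yp)>0$, and $\Delta$ denotes the largest loss. For a budget $B$, a group is a point of $\D=\{\bd\in[0,1]^m:\sum_jd_j=B\}$. Given groups $\W=\{\bd^1,\ldots,\bd^T\}$, each $\yp\neq\oy$ defines a block vector $\ba_\yp$ and a cutting plane $\ell_\yp$ by
\[
\ba_{\yp,t}=\frac1n\sum_{i=1}^n(y_i-y_i')\big(\bx_i\odot\sqrt{\bd^t}\big),\qquad
\ell_\yp(\bw)=b_\yp-\langle\ba_\yp,\bw\rangle,
\]
where $b_\yp=\frac1n\Delta(\oy,\yp)$. Let $R=\max_\yp\|\ba_\yp\|_*$. The inner layer minimizes
\[
\J(\bw)=\frac12\|\bw\|^2+C\,R_{emp}(\bw),\qquad R_{emp}(\bw)=\max_{\yp\neq\oy}\big(\ell_\yp(\bw)\big)_+,
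\]
and we denote the minimum by $\J^*$.

The dual variables range over $\A=\{\alpha\geq0:\sum_{\yp\neq\oy}\alpha_\yp\leq C\}$. For $\bd\in\D$, put
\[
\F_\bd(\alpha)=\frac12\sum_{j=1}^md_j\Big(\sum_\yp\frac{\alpha_\yp}{n}\sum_{i=1}^n(y_i-y_i')x_{i,j}\Big)^2-\sum_\yp\alpha_\yp b_\yp .
\]
The feature selection problem is $\F^*=\min_{\alpha\in\A}\max_{\bd\in\D}\F_\bd(\alpha)$. Restricting it to $\W$ gives $\F_\W^*=\min_{\alpha\in\A}\F_\W(\alpha)\leq\F^*$, where
\[
\F_\W(\alpha)=\max_{\bd\in\W}\F_\bd(\alpha)=\frac12\|\bv(\alpha)\|_*^2-\sum_\yp\alpha_\yp b_\yp,\qquad \bv(\alpha)=\sum_\yp\alpha_\yp\ba_\yp .
\]

\section{Two-Layer Cutting Plane Algorithm}\label{sec:algorithm}

We treat the inner layer in Section \ref{sec:selection} and the outer layer in Section \ref{sec:generation}. The two analyses share only Proposition \ref{prop:duality}.

\subsection{Group Feature Selection}\label{sec:selection}

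After $k$ iterations, the inner layer holds labelings $\oy^1,\ldots,\oy^k$. They define the model
\[
\J_k(\bw)=\frac12\|\bw\|^2+C\,R^k_{emp}(\bw),\qquad R^k_{emp}(\bw)=\max_{1\leq i\leq k}\big(\ell_{\oy^i}(\bw)\big)_+ .
\]
Let $\A_k$ consist of the $\alpha\in\A$ supported on these labelings. Algorithm \ref{algo:inner} minimizes the model through the quadratically constrained program
\begin{equation}\label{prob:qcqp}
\max_{\alpha\in\A_k,\;\theta}\ \sum_\yp\alpha_\yp b_\yp-\theta\qquad\textrm{s.t.}\quad\frac12\|\bv_t(\alpha)\|_2^2\leq\theta,\quad t=1,\ldots,T.
\end{equation}
The multipliers $\mu_1,\ldots,\mu_T$ of these constraints are the kernel weights.

\begin{algorithm}
\caption{Group feature selection \cite{Mao13}}\label{algo:inner}
\begin{algorithmic}[1]
\STATE Input: the data, $\W$, $C$ and a tolerance $\epsilon$. Set $k=0$ and $\bw^0=\mathbf{0}$.
\REPEAT
\STATE Increase $k$ by one, and choose $\oy^k\neq\oy$ maximizing $\ell_\yp(\bw^{k-1})$.
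\STATE Let $\alpha^k$ solve Problem (\ref{prob:qcqp}), with multipliers $\mu^k$.
\STATE Set $\bv^k=\bv(\alpha^k)$ and $\bw^k_t=\mu^k_t\bv^k_t$ for all $t$.
\UNTIL{$g_k:=R_{emp}(\bw^k)-R^k_{emp}(\bw^k)\leq\epsilon$}
\end{algorithmic}
\end{algorithm}

If $g_k>0$, then $\oy^{k+1}$ is a new labeling. Hence the algorithm stops after a finite number $K$ of iterations. We write $L_k=\J_k(\bw^k)$, so that $\J(\bw^k)=L_k+Cg_k$.

\begin{proposition}\label{prop:duality}
\begin{enumerate}
\item[(a)] For all $\alpha\in\A$ and all $\bu$,
\[
\J(\bu)+\F_\W(\alpha)\geq\frac12\|\bu\|^2-\langle\bv(\alpha),\bu\rangle+\frac12\|\bv(\alpha)\|_*^2\geq0 .
\]
If $\alpha\in\A_k$, the same holds with $\J_k$ in place of $\J$.
\item[(b)] Let $\alpha\in\A_k$, $\bv=\bv(\alpha)$ and $\bw_t=\mu_t\bv_t$. Then $\alpha$ solves Problem (\ref{prob:qcqp}) with multipliers $\mu$ if and only if $\mu\in\mathcal{M}_T$, $\|\bv_t\|_2=\|\bv\|_*$ whenever $\mu_t>0$, and $\sum_\yp\alpha_\yp\ell_\yp(\bw)=C\,R^k_{emp}(\bw)$.
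\item[(c)] We have $\|\bw^k\|^2=\sum_t\mu_t^k\|\bv_t^k\|_2^2=\|\bv^k\|_*^2\leq C^2R^2$ and $L_k=-\F_\W(\alpha^k)=\min\J_k$.
\end{enumerate}
\end{proposition}

These are weak duality and the KKT conditions, and they are verified in Appendix \ref{app:duality}. Since the models increase with $k$ and lie below $\J$, part (c) gives
\begin{equation}\label{eq:monotone}
0\leq L_1\leq\cdots\leq L_K\leq\J^*\leq\J(\mathbf{0})\leq C\Delta .
\end{equation}

\begin{theorem}\label{thm:inner}
Let $C,\epsilon,R>0$. For any run of Algorithm \ref{algo:inner}, put $V=\sum_{k=1}^{K-1}\|\mu^{k+1}-\mu^k\|_1$. If $\epsilon\leq\Delta$, then
\begin{equation}\label{eq:variation}
K\leq\log_2\frac{\Delta}{4R^2C}+\frac{(16+4V)R^2C}{\epsilon}.
\end{equation}
For every $\epsilon>0$, the same bound holds with $1$ in place of the logarithm, and moreover
\begin{equation}\label{eq:apriori}
K\leq\left(1+\frac{64R^2C}{\epsilon}\right)^T .
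\end{equation}
\end{theorem}

When the kernel weights are constant, in particular when $T=1$, we have $V=0$ and (\ref{eq:variation}) gives (\ref{eq:claimed}). Nothing is lost by assuming $\epsilon\leq\Delta$ there: otherwise the starting point already has $R_{emp}(\bw^0)<\epsilon$, and (\ref{eq:claimed}) can be negative.

It suffices to treat $C=1$. Indeed, replacing $(\bx_i,C,\alpha,\bw)$ by $(\lambda\bx_i,C/\lambda^2,\alpha/\lambda^2,\bw/\lambda)$ maps runs to runs and preserves $R^2C$, $\Delta$, $\mu^k$ and $g_k$. The proof rests on the following inequality, which says that a large gap raises the lower bound unless the kernel weights move.

\begin{lemma}\label{lem:progress}
Let $C=1$, $1\leq k<j\leq K$ and $\delta=\|\mu^j-\mu^k\|_1$. Then
\[
L_j-L_k\geq\frac{(g_k-2R^2\delta)_+^2}{8R^2}.
\]
\end{lemma}

\begin{proof}
Put $\gamma=g_k-2R^2\delta$. By (\ref{eq:monotone}), we may assume $\gamma>0$. Define $s\geq0$ by $s^2=\sum_t\mu^j_t\|\bv^j_t-\bv^k_t\|_2^2$. Proposition \ref{prop:duality}(a,c) and $\|\bv^k\|_*^2\geq\sum_t\mu_t^j\|\bv_t^k\|_2^2$ give
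\[
\J_k(\bw^j)-L_k\geq\frac12\|\bw^j\|^2-\langle\bv^k,\bw^j\rangle+\frac12\|\bv^k\|_*^2\geq\frac{s^2}{2}.
\]
Also $\bw^j_t-\bw^k_t=\mu^j_t(\bv^j_t-\bv^k_t)+(\mu^j_t-\mu^k_t)\bv^k_t$, so $\|\bw^j-\bw^k\|\leq s+R\delta$ by the Cauchy--Schwarz inequality.

The function $f=R^j_{emp}-R^k_{emp}$ is nonnegative and $2R$-Lipschitz for $\|\cdot\|$. Both models contain $\oy^1$, so $f(\mathbf{0})=0$. The $j$th model contains $\oy^{k+1}$, so $f(\bw^k)=g_k$. It follows that $\gamma\leq g_k\leq2R\|\bw^k\|\leq2R^2$ and $f(\bw^j)\geq(\gamma-2Rs)_+$. Since $0<\gamma/(4R^2)\leq1$,
\begin{align*}
L_j-L_k=\J_k(\bw^j)-L_k+f(\bw^j)&\geq\frac{s^2}{2}+\frac{\gamma}{4R^2}(\gamma-2Rs)\\
&=\frac{\gamma^2}{8R^2}+\frac12\Big(s-\frac{\gamma}{2R}\Big)^2 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inner}]
Let $C=1$, $h_k=\J^*-L_k\in[0,\Delta]$ and $\varphi(h)=8R^2/\max(h,\epsilon)^2$. For $k<K$ we have $g_k>\epsilon$, and $g_k=\J(\bw^k)-L_k\geq h_k$. Hence $\varphi\geq8R^2/g_k^2$ on $[0,h_k]$. For $k<j\leq K$, Lemma \ref{lem:progress} and $(1-x)_+^2\geq1-2x$ now give
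\begin{equation}\label{eq:step}
\int_{h_j}^{h_k}\varphi\ \geq\ \frac{8R^2(L_j-L_k)}{g_k^2}\ \geq\ 1-\frac{4R^2}{\epsilon}\|\mu^j-\mu^k\|_1 .
\end{equation}
Summing over consecutive iterations, we get
\[
K\leq1+\int_0^\Delta\varphi+\frac{4R^2V}{\epsilon}.
\]
The integral is at most $\int_0^\infty\varphi=16R^2/\epsilon$. If $\epsilon\leq\Delta$, it equals $16R^2/\epsilon-x$ with $x=8R^2/\Delta$, and $1-x\leq\log_2(2/x)$ yields (\ref{eq:variation}).

For (\ref{eq:apriori}), let $r=\epsilon/(16R^2)$. Suppose that $N$ of the iterations have their weights $\mu^k$ in one $l_1$-ball of radius $r$. Between successive ones, the right side of (\ref{eq:step}) is at least $1/2$. Summing gives $N\leq1+32R^2/\epsilon$. It remains to cover $\mathcal{M}_T$ by $(1+4/r)^{T-1}=(1+64R^2/\epsilon)^{T-1}$ such balls. Take as centers a maximal subset of $\mathcal{M}_T$ with pairwise distances greater than $r$. In the affine hull of $\mathcal{M}_T$, the balls of radius $r/2$ around these centers are disjoint and lie in a ball of radius $2+r/2$. Comparing $(T-1)$-dimensional volumes bounds their number as required.
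\end{proof}

\textbf{Remark 1:} We measure the tolerance in units of the loss, as in \cite{Joachims09}, where (\ref{eq:claimed}) originates. The test printed in \cite{Mao13} measures it in units of $\J$, and for that test one replaces $\epsilon$ by $\epsilon/C$ in Theorem \ref{thm:inner}. A test that uses the best iterate $\min_{i\leq k}\J(\bw^i)$ in place of $\J(\bw^k)$ can only stop earlier. Our counterexamples have $C=1$ and also apply to the best iterate, so they do not depend on these conventions.

\subsection{Group Feature Generation}\label{sec:generation}

Since $\F_\bd(\alpha)$ is affine in $\bd$, the most violated group can be taken to be a vertex of the polytope $\D$. The sorting rule of \cite{Mao13} does exactly this. The outer test, called only ``$\epsilon$-optimal'' there, is made explicit in Algorithm \ref{algo:outer}: it stops when no group is violated.

\begin{algorithm}
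\caption{The two-layer algorithm \cite{Mao13}}\label{algo:outer}
\begin{algorithmic}[1]
\STATE Input: the data, $B$, $C$ and $\epsilon$. Set $\W=\emptyset$, and let $\bd$ be any vertex of $\D$.
\REPEAT
\STATE Add $\bd$ to $\W$.
\STATE Run Algorithm \ref{algo:inner} with tolerance $\epsilon/C$, and set $\alpha=\alpha^K$.
\STATE Let $\bd$ be a vertex of $\D$ maximizing $\F_\bd(\alpha)$.
\UNTIL{$\F_\bd(\alpha)\leq\F_\W(\alpha)$}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Theorem 2 of \cite{Mao13}]\label{thm:outer}
Algorithm \ref{algo:outer} stops after finitely many steps, and its output satisfies
\[
0\leq\F_\bd(\alpha)-\F^*\leq\F_\bd(\alpha)-\F^*_\W\leq\epsilon .
\]
\end{theorem}

\begin{proof}
Each inner call is finite, and each failed test adds a new vertex of $\D$ to $\W$. So the algorithm stops. At that point, Proposition \ref{prop:duality}(c), the inner test and Proposition \ref{prop:duality}(a) give
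\[
\F^*\leq\F_\bd(\alpha)\leq\F_\W(\alpha)=-L_K\leq\epsilon-\J(\bw^K)\leq\epsilon+\F^*_\W\leq\epsilon+\F^* .\qedhere
\]
\end{proof}

\textbf{Remark 2:} The same chain covers the other natural outer tests. Stopping as soon as the duality gap $\F_\bd(\alpha)+\J(\bw^K)$ is at most $\epsilon$ happens no later and gives the same conclusion. Tolerating a violation $\tau$ in the last line of Algorithm \ref{algo:outer} gives precision $\epsilon+\tau$.

\section{Relations to Existing Analyses}\label{sec:relations}

In this section, we identify the ideas taken from earlier work and the step at which the proof in \cite{Mao13} breaks down.

\subsection{Connections to Structural SVMs and Bundle Methods}

For $T=1$, the bound (\ref{eq:claimed}) is due to Joachims, Finley and Yu \cite{Joachims09}, and Teo et al.\ \cite{Teo10} have a smaller constant for the best iterate. In this case Lemma \ref{lem:progress} is a form of the classical null step estimate \cite{Kiwiel00,Du17,Diaz23}. Comparing a recurrence with its continuous analogue is also a standard device. The observation $g_k\leq2R^2C$ removes the clipped case of the line search, and the single function $\varphi$ merges the remaining phases of the count.

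Liang \cite[Proposition 2.3]{Liang24} gives a weighted telescoping proof of comparable length. It requires strong convexity and controls the best or an averaged iterate, while Theorem \ref{thm:inner} controls the gap at the current iterate. What we add to these works is the term $2R^2\delta$ in Lemma \ref{lem:progress}, which lets one argument cover every $T$.

\subsection{Connection to the Analysis of Mao and Tsang}

The proof of (\ref{eq:claimed}) in \cite{Mao13} moves $\alpha^k$ in the direction $\be_{\oy^{k+1}}-\alpha^k/C$. The derivative of $-\F_{\bd^t}$ in this direction is
\[
\gamma_t=b_{\oy^{k+1}}-\langle\ba_{\oy^{k+1},t},\bv^k_t\rangle-\frac1C\Big(\sum_\yp\alpha^k_\yp b_\yp-\|\bv^k_t\|_2^2\Big),
\]
and the argument needs $\min_t\gamma_t$ to be as large as the violation $g_k$. However, Proposition \ref{prop:duality}(b) gives only $\sum_t\mu^k_t\gamma_t=g_k$. Individual derivatives can be negative, and the dual value need not increase at all, as Section \ref{sec:prbep} shows.

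Their proof of Theorem \ref{thm:outer} combines (\ref{eq:claimed}) with the monotone bounding sequences of the Feature Generating Machine \cite{Tan10}. The proof above uses neither.

\subsection{Connections to LPBoost and Kelley's Method}

When every group is a single feature, the regularizer is constant on a simplex, where Algorithm \ref{algo:inner} behaves like Kelley's unstabilized method \cite{Kelley60}. Our examples adapt two known weaknesses of that method. The first follows the lower bound of Warmuth, Glocer and R\"atsch \cite{Warmuth07} for LPBoost, in which the iterates reach one new coordinate at a time. The second follows the exponential lower bound in \cite[Section 3.3]{Nesterov04}, in which each cutting plane removes only a small cap of a sphere. We know of no earlier counterexample to (\ref{eq:claimed}).

\section{Counterexamples}\label{sec:examples}

Both examples have $C=1$, $B=1$, $m=T$ and $\W=\{\be_1,\ldots,\be_T\}$. The $t$th blocks of $\ba_\yp$, of the iterates and of every minimizer of $\J$ are then multiples of $\be_t$. So we identify block vectors with vectors in $\mathbb{R}^T$, and $\|\cdot\|$ and $\|\cdot\|_*$ become the $l_1$ and $l_\infty$ norms.

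\subsection{Feature Selection for Accuracy}\label{sec:hamming}

Let $n=T\geq4$ and $\Y=\{-1,+1\}^n$, and let the loss be the number of wrong labels. Take
\[
y_i=1,\qquad\bx_i=\frac{n}{2c_i}\be_i,\qquad c_i=\frac12+\frac{i-1}{2(n-1)},\qquad i=1,\ldots,n.
\]
The numbers $c_i$ increase strictly from $1/2$ to $1$, and their mean is $3/4$.

\begin{proposition}\label{prop:hamming}
On these data, $R=2$ and $\Delta=n$. In every run of Algorithm \ref{algo:inner}, all iterates with $1\leq k\leq n/4$ satisfy
\[
\J(\bw^k)>\J^*+\frac1{16}\qquad\textrm{and}\qquad L_k<\J^*-\frac1{16}.
\]
In particular, for $n=8192$ and $\epsilon=1/16$, more than $2048$ iterations are needed, whereas (\ref{eq:claimed}) equals $9+1024=1033$.
\end{proposition}

\begin{proof}
Write $w_t=c_tz_t$. The labeling that is wrong exactly on a nonempty set $S$ has $\ba_S=\sum_{t\in S}\be_t/c_t$ and $b_S=|S|/n$. This gives $R=2$, $\Delta=n$ and
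\[
\ell_S(\bw)=\sum_{t\in S}\Big(\frac1n-z_t\Big),\qquad
\J(\bw)=\frac12\Big(\sum_tc_t|z_t|\Big)^2+\sum_t\Big(\frac1n-z_t\Big)_+ .
\]
The point with all $z_t=1/n$ has value $9/32$. Conversely, we have $\frac12x^2\geq\frac34x-\frac9{32}$ and $(\frac1n-z_t)_+\geq\frac34c_t(\frac1n-|z_t|)$. Adding these inequalities, with $x=\sum_tc_t|z_t|$, gives $\J\geq9/32$. Hence $\J^*=9/32$.

We show by induction that $z^k_t=0$ for all $t>k$. This is true for $k=0$. Suppose that it holds for the iterates $0,\ldots,k-1$. A most violated set contains every $t$ with $z_t=0$, so each of the first $k$ chosen sets contains $\{k,\ldots,n\}$. Thus $R^k_{emp}$ depends on $z_k,\ldots,z_n$ only through their sum. If $z_t\neq0$ for some $t>k$, then replacing $(z_k,z_t)$ by $(z_k+z_t,0)$ preserves $R^k_{emp}$ and strictly decreases the regularizer, because $c_k<c_t$. As $\bw^k$ minimizes $\J_k$, the induction is complete.

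Now let $k\leq n/4$. Then $\J(\bw^k)\geq1-k/n\geq3/4>\J^*+1/16$. All of the first $k$ chosen sets contain $k$, so $R^k_{emp}$ vanishes at $z=\be_k$. Since $c_k\leq5/8$, we obtain $L_k\leq c_k^2/2\leq25/128=\J^*-11/128$.
\end{proof}

\textbf{Remark 3:} The failure also occurs for the groups that Algorithm \ref{algo:outer} generates itself on these data. For any set $\W$ of unit vectors, the same induction shows that $\bw^k$ has at most $k$ nonzero coordinates. In the last inner call, $L_K=-\max_{\bd\in\D}\F_\bd(\alpha)\leq9/32$, by Proposition \ref{prop:duality}(a) for the set of all unit vectors. With $\epsilon=1/16$, this gives $1-K/n\leq\J(\bw^K)\leq11/32$, that is, $K\geq21n/32$.

\subsection{Feature Selection for PRBEP}\label{sec:prbep}

The first example leaves room for a bound such as $T$ times (\ref{eq:claimed}). The second one excludes this. Unlike the first, it uses the freedom of Algorithm \ref{algo:inner} to break ties.

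\begin{proposition}\label{prop:prbep}
Let $T\geq3$, $0<\epsilon\leq1/(4T)$ and $N=\lceil(4T\epsilon)^{1-T/2}\rceil$. There are data with $C=1$, $1\leq R\leq3$ and $\Delta=n=N+2$, and with loss proportional to $1-\mathrm{PRBEP}$, on which some run of Algorithm \ref{algo:inner} has $K>N$.
\end{proposition}

\begin{proof}
Let $r=\sqrt{4T\epsilon}$. In the Euclidean unit ball of $\mathbb{R}^{T-2}$, take a maximal set with pairwise distances at least $r$. The balls of radius $r$ around its points cover the unit ball, so it has at least $r^{2-T}$ points. The map $p\mapsto(p,\sqrt{1-\|p\|_2^2})$ sends them to the unit sphere of $\mathbb{R}^{T-1}$ without decreasing distances. We thus obtain Euclidean unit vectors $\bs_1,\ldots,\bs_N\in\mathbb{R}^T$, orthogonal to the all-ones vector $\mathbf{1}$, with $\langle\bs_i,\bs_j\rangle\leq1-2T\epsilon$ for $i\neq j$. Put
\[
\ba_0=\mathbf{1},\qquad\ba_i=\Big(1+\frac1T-2\epsilon\Big)\mathbf{1}-\bs_i,\qquad\bu_i=\frac{\mathbf{1}+\bs_i}{T}\in\mathcal{M}_T,\qquad i=1,\ldots,N.
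\]

Take one positive example at the origin and the negative examples $-\frac n2\ba_i$ for $i=0,\ldots,N$. For PRBEP, the admissible labelings have exactly one positive label. With the loss $n(1-\mathrm{PRBEP})$, marking the $i$th negative example as the positive one gives the plane $\ell_i(\bw)=1-\langle\ba_i,\bw\rangle$. Hence $\Delta=n$ and $1\leq R\leq3$. For $i,j\geq1$,
\[
\ell_0(\bu_j)=0,\qquad\ell_i(\bu_j)=2\epsilon-\frac{1-\langle\bs_i,\bs_j\rangle}{T},
\]
so $\ell_j(\bu_j)=2\epsilon$ and $\ell_i(\bu_j)\leq0$ for $i\neq j$.

All planes tie at $\bw^0=\mathbf{0}$, and we let the run choose $\ell_0$. Suppose that the model at iteration $k\leq N$ consists of $\ell_0,\ldots,\ell_{k-1}$. Put unit mass on $\ell_0$ and take $\mu=\bu_k$. Then $\bv=\mathbf{1}$, $\bw=\bu_k$ and $\ell_0(\bw)=R^k_{emp}(\bw)=0$. By Proposition \ref{prop:duality}(b), this is a valid choice of $(\alpha^k,\mu^k)$. It has $g_k=2\epsilon$, and the next plane is $\ell_k$. So for all $k\leq N$ we have $L_k=1/2$ and $\J(\bw^k)=1/2+2\epsilon\leq\J(\bw^0)$, and the run does not stop.
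\end{proof}

For each fixed $T\geq5$, the number $N$ grows at least like $\epsilon^{-3/2}$ as $\epsilon\to0$, while (\ref{eq:claimed}) is $O(1/\epsilon)$ on these data. More generally, the exponent $T$ in (\ref{eq:apriori}) cannot be lowered below $T/2-1$.

\section{Conclusion}\label{sec:conclusion}

In this paper, we gave a short convergence analysis of the two-layer cutting plane algorithm of Mao and Tsang. The $\epsilon$-optimality of its output holds and needs no iteration bound. The published iteration bound for the inner layer holds when the kernel weights are constant, but it is false in general. One progress inequality supplies both the missing term and an unconditional bound. We have not determined the exact worst-case exponent of $1/\epsilon$, which lies between $T/2-1$ and $T$, nor whether the rate $O(R^2C/\epsilon)$ holds for $T=2,3,4$.

\appendix

\section{Proof of Proposition 1}\label{app:duality}

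(a) For $\alpha\in\A$,
\begin{equation}\label{eq:weak}
C\,R_{emp}(\bu)\geq\sum_\yp\alpha_\yp\ell_\yp(\bu)=\sum_\yp\alpha_\yp b_\yp-\langle\bv(\alpha),\bu\rangle ,
\end{equation}
and the same is true of $R^k_{emp}$ if $\alpha\in\A_k$. Adding $\frac12\|\bu\|^2+\F_\W(\alpha)$ gives the first inequality. The second follows from $\langle\bv,\bu\rangle\leq\|\bv\|_*\|\bu\|$.

(b) Problem (\ref{prob:qcqp}) is a differentiable convex program, and its nonlinear constraints hold strictly for large $\theta$. So the KKT conditions are necessary and sufficient for optimality \cite[Section 5.5.3]{Boyd04}. Stationarity in $\theta$ and $\mu\geq0$ say that $\mu\in\mathcal{M}_T$. Feasibility and complementary slackness then say that $\theta=\frac12\|\bv\|_*^2$, and that $\|\bv_t\|_2=\|\bv\|_*$ whenever $\mu_t>0$. The derivative of the Lagrangian in $\alpha_\yp$ is $b_\yp-\sum_t\mu_t\langle\bv_t,\ba_{\yp,t}\rangle=\ell_\yp(\bw)$. Hence the remaining condition is that $\alpha$ maximizes $\beta\mapsto\sum_\yp\beta_\yp\ell_\yp(\bw)$ over $\A_k$, and this maximum equals $C\,R^k_{emp}(\bw)$.

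(c) By (b), each of $\|\bw^k\|^2$, $\langle\bv^k,\bw^k\rangle$ and $\sum_t\mu_t^k\|\bv^k_t\|_2^2$ equals $\|\bv^k\|_*^2$. The triangle inequality gives $\|\bv^k\|_*\leq CR$. Again by (b), the version of (\ref{eq:weak}) for $R^k_{emp}$ is an equality at $(\alpha^k,\bw^k)$. So both inequalities in (a), for $\J_k$, are equalities there, and $L_k=-\F_\W(\alpha^k)$. Finally, (a) gives $\J_k(\bu)\geq L_k$ for all $\bu$. \qed

\end{document}
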